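\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Miss}{Miss}
\DeclareMathOperator{\mg}{mg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\bpp}{\ensuremath{\mathsf{BPP}}}
\newcommand{\wone}{\ensuremath{\mathsf{W[1]}}}

\title{Short Lists of Rankings and Winners\\ in Elections by Independent Random Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters attend an election independently at random, the probability that a
candidate wins is often hard to approximate multiplicatively, whereas the
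probability that she loses is not. We ask what happens when the single candidate
is replaced by a short list of outcomes. A \emph{$(t,\epsilon)$-forecast} estimates
the probability of every outcome up to an $\epsilon$ fraction of the total
probability outside the $t$ likeliest outcomes, however small this total is. For
every positional scoring rule with polynomial scores, we forecast the \emph{entire
ranking} in randomized time $N^{O(\log t)}\poly(1/\epsilon)$, where $N$ is the input
size. The same bound holds for the majority graph. Forecasting the \emph{winners}
under these rules takes time $N^{O(t)}\poly(1/\epsilon)$, and under Borda it is
\np-hard when $t$ is part of the input. Under Borda, both problems are \wone-hard
in $t$. We also compute the distribution of the ranking exactly, for polynomial
scores, in time $N^{O(d+1)}$ when at most $d$ pairwise comparisons can be decided
in all possible ways. Finally, under Condorcet and Maximin, forecasting the winners
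is \np-hard already for $t=1$, and under Maximin the probability of losing has no
FPRAS unless $\np\subseteq\bpp$.
\end{abstract}

\section{Introduction}
Even when the preferences of an electorate are known, the outcome of the election
depends on who shows up. Imber and Kimelfeld~\cite{IK21} studied the model in which
each voter attends with her own probability, independently of the others, and they
found an asymmetry. Under Borda, Condorcet and other rules, it is \np-hard to tell
whether a given candidate can win at all, so her winning probability cannot be
approximated multiplicatively. Her probability of \emph{losing}, in contrast, has a
fully polynomial-time randomized approximation scheme (FPRAS) under Condorcet and
under every positional scoring rule with polynomial scores.

The probability of losing is the risk taken by a forecaster who names one
candidate. Forecasters, however, usually name several scenarios, and a scenario may
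specify more than the winner, such as the order in which all candidates finish. This
leads to the question of this paper. \emph{Can we find a near-optimal list of $t$
scenarios, and estimate their probabilities with an error that is small relative to
the risk that the list misses the outcome?} Plain sampling does not suffice, since a
good list may miss with an exponentially small probability. We write $\tau_t$ for the
total probability of the outcomes other than the $t$ likeliest, and ask for every
probability up to an error of $\epsilon\tau_t$. We call the result a
\emph{$(t,\epsilon)$-forecast}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\caption{The complexity of $(t,\epsilon)$-forecasts. Upper bounds are randomized and
omit a factor of $\poly(1/\epsilon)$. For Condorcet, the majority graph takes the
place of the ranking.}\label{tab:results}
\medskip
\begin{tabular}{l|c|c|c|c}
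\hline
\textbf{Outcome} & polynomial scores & Borda (lower bounds) & Condorcet & Maximin\\
\hline
ranking & $N^{O(\log t)}$ & \wone-h & $N^{O(\log t)}$ & \np-h for $t=1$\\
 & [Thm.~\ref{thm:rankings}] & [Thm.~\ref{thm:borda}] & [Thm.~\ref{thm:rankings}] & [Thm.~\ref{thm:maximin}]\\
\hline
winners & $N^{O(t)}$ & \wone-h; \np-h for unbounded $t$ & \np-h for $t=1$ & \np-h for $t=1$\\
 & [Thm.~\ref{thm:winners}] & [Thm.~\ref{thm:borda}] & [Thm.~\ref{thm:condorcet}] & [Thm.~\ref{thm:maximin}]\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:results} gives the answer, with $N$ denoting the input size. For
winners under polynomial scores, an extension of the argument for losing gives time
$N^{O(t)}$. In particular, for fixed $t$ the $t+1$ likeliest winners admit an FPRAS,
so the inapproximability found in~\cite{IK21} for these rules concerns only
candidates far down the list. Our main result is that for rankings the exponent drops
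from $t$ to $\log t$. A list of polynomially many rankings is therefore handled in
quasi-polynomial time, while the same task for winners is \np-hard under Borda. There
is no contradiction here, because an election with few plausible winners can have
exponentially many plausible rankings. The algorithm applies to any outcome that
records the truth values of linear inequalities with polynomial coefficients in the
attendances, and the majority graph is another example.

The lower bounds match these exponents in the following sense. Under Borda, an
exponent of $o(t)$ for winners, or of $o(\log t)$ for rankings, would give an exponent
of $o(r)$ for $r$-dimensional subset sum in unary. Along the way, we show that the
distribution of the ranking can be computed exactly in polynomial time whenever the
scores are polynomial and the possible rankings have a bounded VC dimension. We also
settle a problem left open in~\cite{IK21}: the probability of losing under Maximin is
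\np-hard to approximate.

The closest work is~\cite{IK21}, whose FPRAS follows Kenig and Kimelfeld~\cite{KK19}
in applying the estimator of Karp, Luby and Madras~\cite{KLM89}. Other work on
uncertain elections gives additive estimates by sampling~\cite{BBF10}, or exact
algorithms for special rules or a bounded number of candidates~\cite{HAKW12,WF12}.
Procaccia, Reddi and Shah~\cite{PRS12} select sets of alternatives that are likely to
contain the best one, in a different model where votes are noisy observations of a
ground truth. For exact counting of solutions to integer programs, the recent
algorithm of Dadush et al.~\cite{DDHSW26} has an exponent that is linear in the number
of constraints. Our exponents do not depend on this number. We are not aware of
earlier algorithms for elections whose error is relative to the tail $\tau_t$.

We borrow several ideas. Errors measured against the tail come from the literature on
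heavy hitters~\cite{BICS10}. Low-degree interpolation on sets of small VC dimension
goes back to Frankl and Pach~\cite{FP83}. Singling out one of $t$ binary strings by
repeated halving is the method of Wigderson and Yehudayoff~\cite{WY12} for population
recovery, and Lovett and Zhang~\cite{LZ15} bound the size of interpolating polynomials
of this kind. What we add is a nonnegative low-degree polynomial that vanishes exactly
on the list, and its use for sampling the turnouts that the list misses.

Section~\ref{sec:prelim} sets up the terminology. Section~\ref{sec:exact} treats exact
computation, Section~\ref{sec:hard} contains the lower bounds, and
Section~\ref{sec:alg} contains the forecasting algorithms. Section~\ref{sec:concl}
lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Voting Rules and Random Voters}
An election has a set $C$ of $m$ candidates and $n$ voters. Voter $i$ has a linear
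order over $C$ and a rational probability $p_i\in[0,1]$. The attendances
$X_1,\dots,X_n\in\{0,1\}$ are independent with $\Pr[X_i=1]=p_i$, and
$I=\{i:X_i=1\}$ is the random \emph{turnout}. A voter with $p_i=1$ is
\emph{certain}. We denote the length of the input by $N$.

A \emph{positional scoring rule} specifies, for every $m$, a nonincreasing vector of
$m$ natural numbers that is computable in time $\poly(m)$. Each attending voter gives
the $j$th number to her $j$th candidate, and the \emph{score} $s(c)$ is the total that
$c$ receives. The rule has \emph{polynomial scores} if the numbers are bounded by
$\poly(m)$. \emph{Borda} is the rule $(m-1,\dots,1,0)$.

The \emph{margin} $\mg(c,c')$ is the number of attending voters who prefer $c$ to $c'$
minus the number who prefer $c'$ to $c$. The \emph{majority graph} consists of the
pairs $(c,c')$ with $\mg(c,c')>0$. Under the \emph{Condorcet} rule, $c$ wins if all of
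her margins are positive. Under \emph{Maximin}, the score is
$s(c)=\min_{c'\ne c}\mg(c,c')$. (Using vote counts instead of margins orders the
candidates in the same way.) Under a rule with scores, the \emph{winners} are all the
candidates of maximal score, and the \emph{ranking} is the weak order of the
candidates by score. A candidate \emph{loses} if she is not a winner.

\subsection{Outcomes and Forecasts}
We consider three kinds of \emph{outcomes}: rankings, majority graphs and winners. In
every turnout exactly one ranking and one majority graph \emph{occur}, and a candidate
occurs if she is a winner. Fix one kind. Let $\chi_o(U)$ indicate that the outcome $o$
occurs in the turnout $U$, and let $w(o)=\E[\chi_o(I)]$. We say that $o$ is
\emph{possible} if $w(o)>0$. For a set $R$ of outcomes, which we call a \emph{list},
$\Miss(R)$ is the event that some outcome outside $R$ occurs. For $t\ge1$, the
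\emph{tail} is
\[\tau_t=\min_{|R|\le t}\ \sum_{o\notin R}w(o)\,.\]

\begin{definition}
A \emph{$(t,\epsilon)$-forecast} is a function $\hat w$ on the outcomes, represented
by its nonzero values, such that $|\hat w(o)-w(o)|\le\epsilon\tau_t$ for every
outcome $o$.
\end{definition}

The definition has three immediate consequences.
\begin{enumerate}
\item[(F1)] If at most $t$ outcomes are possible, then $\tau_t=0$ and $\hat w=w$.
\item[(F2)] Let $R$ consist of $t$ outcomes with the largest values in a
$(t,\epsilon/t)$-forecast. Then $\Pr[\Miss(R)]\le(1+2\epsilon)\tau_t$. For rankings and
majority graphs, $\tau_t$ is the least probability of a miss among all lists of length
$t$, and $1-\sum_{o\in R}\hat w(o)$ lies within $(1\pm\epsilon)\tau_t$.
\item[(F3)] If $c$ is one of the $t+1$ likeliest winners, then $\tau_t\le m\,w(c)$. So a
$(t,\epsilon/m)$-forecast of the winners has $\hat w(c)$ within $(1\pm\epsilon)w(c)$.
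\end{enumerate}

Our randomized algorithms succeed with probability at least $2/3$. Taking the median
of $O(\log(1/\delta))$ runs, separately for each outcome, raises this to $1-\delta$. An
FPRAS estimates a quantity within a factor of $1\pm\epsilon$ in time
$\poly(N,1/\epsilon)$. When we call a task \np-hard or \wone-hard, the reduction also
turns a randomized algorithm for the task into a randomized algorithm for the hard
problem. In running times, $\log t$ stands for $\log_2(t+1)$.

\subsection{Tests and Patterns}
A \emph{test} is an inequality $\sum_i a_iX_i\ge b$ over the integers, written in
unary. We identify a test with its indicator. The negation of a test is again a test.
The \emph{pattern} of the tests $h_1,\dots,h_q$ is the random vector
$(h_1(I),\dots,h_q(I))\in\{0,1\}^q$, and we regard patterns as a fourth kind of
outcome. Under polynomial scores, the ranking is the pattern of the $m(m-1)$ tests
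$s(c)>s(c')$. The majority graph is the pattern of the tests $\mg(c,c')>0$.

A \emph{test polynomial} is an explicit sum of terms, each of which is a product of
tests with the coefficient $1$ or $-1$. Its \emph{size} is the number of terms, and its
\emph{degree} is the largest number of tests in a term. Its absolute value never
exceeds its size. The next lemma extends the dynamic program and the sampler
of~\cite{IK21} from one test to several.

\begin{lemma}\label{lem:dp}
Let $P$ be a test polynomial of size at most $L$ and degree at most $k$, where $k\ge1$.
Then $\E[P]$ is computable in time $\poly(L)N^{O(k)}$. If $P$ is nonnegative and
$\E[P]>0$, then within the same expected time we can draw a turnout from the
distribution
\[\nu_P(U)=\Pr[I=U]\cdot P(U)/\E[P]\,.\]
\end{lemma}
\begin{proof}
For a single term, go over the voters and maintain the joint distribution of the
partial sums of its tests. This vector has $N^{O(k)}$ values. Summing over the terms
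gives $\E[P]$. By setting some $p_i$ to $0$ or $1$, we can also compute $\E[P]$
conditioned on the attendance of any set of voters. To sample, decide the voters in
order. Given the values of $X_1,\dots,X_{i-1}$, let voter $i$ attend with probability
\[p_i\cdot\E[P\mid X_1,\dots,X_{i-1},X_i=1]\,/\,\E[P\mid X_1,\dots,X_{i-1}]\,.\]
The product of the probabilities of the $n$ decisions telescopes to $\nu_P(U)$.
\end{proof}

\section{Exact Probabilities}\label{sec:exact}
We first consider exact computation, which by (F1) is what a forecast amounts to when
few outcomes are possible. Note that the possible outcomes are not given to us, and
that deciding whether a single pattern is possible is \np-hard in general.

Call a set of $k$ tests \emph{free} if all $2^k$ combinations of their values have a
positive probability. The \emph{dimension} $d$ of $h_1,\dots,h_q$ is the largest size
of a free subset, that is, the VC dimension of the set of possible patterns. If at
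most $t$ patterns are possible, then $d\le\log_2t$.

\begin{theorem}\label{thm:exact}
Given tests of dimension $d$, the possible patterns and their probabilities are
computable in deterministic time $N^{O(d+1)}$. The algorithm need not know $d$.
\end{theorem}
\begin{proof}
Let $w_j$ be the distribution of $(h_1,\dots,h_j)$, and let $R_j\subseteq\{0,1\}^j$ be
its support. We recall the argument of~\cite{FP83} that the monomials
$\prod_{i\in S}y_i$ with $|S|\le d$ span all functions $R_j\to\mathbb{Q}$. The
monomials of all degrees certainly do. If $|S|>d$, then some assignment
$\sigma\in\{0,1\}^S$ does not appear in $R_j$, and hence the polynomial
\[\prod_{i\in S:\,\sigma_i=1}y_i\prod_{i\in S:\,\sigma_i=0}(1-y_i)\]
vanishes on $R_j$. Expanding it expresses $\prod_{i\in S}y_i$, as a function on $R_j$,
by monomials of lower degree. This proves the claim, and shows that $|R_j|\le(q+1)^d$.

We compute $w_0,w_1,\dots,w_q$ in turn, where $w_0$ is trivial. Given $w_j$, use
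Gaussian elimination to find the least $k$ such that the monomials of degree at most
$k$ span the functions on $R_j$. We have $k\le d$. For each $o\in R_j$, solve for a
polynomial $D_o$ of degree at most $k$ that equals $1$ at $o$ and $0$ on the rest of
$R_j$. As $(h_1,\dots,h_j)$ lies in $R_j$ with probability one,
\[w_{j+1}(o,1)=\E\big[D_o(h_1,\dots,h_j)\cdot h_{j+1}\big]\,,\qquad
  w_{j+1}(o,0)=w_j(o)-w_{j+1}(o,1)\,.\]
The expectation is a rational combination of $N^{O(d)}$ expectations of products of at
most $d+1$ tests, and Lemma~\ref{lem:dp} computes each of them.
\end{proof}

The winners are determined by the ranking, and the Condorcet winner by the majority
graph. We conclude the following.

\begin{corollary}
Under a positional scoring rule with polynomial scores, all winning probabilities are
computable exactly in time $N^{O(d+1)}$, where $d$ is the dimension of the tests
$s(c)>s(c')$. In particular, time $N^{O(\log t)}$ suffices if at most $t$ rankings are
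possible. The same holds under Condorcet, with majority graphs in place of rankings.
\end{corollary}

\section{Hardness of Forecasting}\label{sec:hard}

\subsection{Borda}
We begin by showing that Borda can simulate arbitrary tests.

\begin{lemma}\label{lem:simulate}
Given tests $h_1,\dots,h_q$ over $X_1,\dots,X_n$, we can construct in polynomial time
two Borda elections, each consisting of $n$ voters with the attendances
$X_1,\dots,X_n$ and of additional certain voters, with the following properties.
\begin{enumerate}
\item In the first election, the ranking and the pattern determine each other, in
polynomial time.
\item In the second election, at most $q+1$ candidates can win, and a designated
candidate $c$ wins if and only if all the tests hold.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_j$ be $\sum_ia_{ij}X_i\ge b_j$, and let $B=q(n+2)$. Add a certain voter with the
index $0$, and define
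\[\alpha_{0j}=B(1-2b_j)+j\,,\qquad \alpha_{ij}=2Ba_{ij}+j\quad(1\le i\le n)\,.\]
For every $i$, the $2q$ numbers $\pm\alpha_{ij}$ are distinct and nonzero, since they
are congruent to $\pm j$ modulo $B>2q$. Let $\Lambda=\max_{i,j}|\alpha_{ij}|$. There are
$m=2\Lambda+1$ candidates, among them $c$, $f_1,\dots,f_q$ and $g_1,\dots,g_q$. Voter
$i$ gives $\Lambda$ points to $c$, gives $\Lambda+\alpha_{ij}$ points to $f_j$ and
$\Lambda-\alpha_{ij}$ points to $g_j$, and fills the other positions arbitrarily. The
contribution of the voters $0,\dots,n$ to each of $s(f_j)-s(c)$ and $s(c)-s(g_j)$ is
\[A_j=B\Big(2\Big(\sum_{i=1}^na_{ij}X_i-b_j\Big)+1\Big)+j\Big(1+\sum_{i=1}^nX_i\Big)\,.\]
The last summand lies strictly between $0$ and $B$. Hence $A_j>0$ if $h_j$ holds, and
$A_j<0$ otherwise.

Next, fix an ordered partition of the candidates into \emph{tiers}. Add $m(n+1)$
certain voters with one order that respects the tiers, and $m(n+1)$ certain voters with
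the order obtained from it by reversing each tier. Together, they give equal scores to
the members of a tier. They also put every candidate at least $2m(n+1)$ points ahead of
the candidates of later tiers, which the voters $0,\dots,n$ cannot make up.

In the first election, the tiers are $\{f_1,g_1\},\dots,\{f_q,g_q\}$, followed by a
singleton for each remaining candidate. Then $f_j$ is above $g_j$ if $h_j$ holds, she
is below $g_j$ otherwise, and the rest of the ranking is fixed. In the second election,
the first tier is $\{c,g_1,\dots,g_q\}$ and the second tier contains everyone else.
Only the first tier can win, and $c$ wins exactly when every $A_j$ is positive.
\end{proof}

In \emph{Multidimensional Subset Sum} (MSS), we are given vectors
$u_1,\dots,u_n,b\in\mathbb{N}^r$ in unary, and ask whether some subset of the $u_i$ sums
to $b$. Dynamic programming solves MSS in time $N^{O(r)}$. The problem is \np-hard, as
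it contains exact cover~\cite{GJ79}, and it is \wone-hard with the parameter
$r$~\cite{GOR21}.

\begin{theorem}\label{thm:borda}
Under Borda, MSS in dimension $r$ reduces in polynomial time to forecasting the winners
with $t=2r+1$, and to forecasting the ranking with $t=4^r$. Consequently:
\begin{enumerate}
\item both problems are \wone-hard with the parameter $t$;
\item forecasting the winners is \np-hard when $t\le m$ is part of the input;
\item for any function $f$, time $f(t)N^{o(t)}$ for winners, or $f(t)N^{o(\log t)}$ for
rankings, would solve MSS in time $f'(r)N^{o(r)}$ for some function $f'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p_i=1/2$ for all $i$, and write the $r$ equations of $\sum_iX_iu_i=b$ as $q=2r$
tests. The instance has a solution if and only if the all-ones pattern is possible.
Apply Lemma~\ref{lem:simulate}. The first election has at most $4^r$ possible rankings,
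and the second has at most $2r+1$ possible winners. By (F1), a forecast with the stated
$t$ is exact, so it tells whether the ranking of the all-ones pattern, respectively the
candidate $c$, is possible. The three consequences follow from the values of $t$.
\end{proof}

The reduction uses only whether one probability is zero, so the hardness is not due to
the precision demanded by (F1). It also has $d\le2r$ in the first election, and so it
bounds the exponent of Theorem~\ref{thm:exact} in the same way.

One might hope for an error that is relative to the $t$th largest probability rather
than to the whole tail. For rankings, this is intractable already for $t=1$.

\begin{theorem}\label{thm:mode}
Under Borda, it is \np-hard to approximate the probability of the likeliest ranking
within a factor of $2$.
\end{theorem}
\begin{proof}
We reduce from maximum cut~\cite{GJ79}. Given a graph $(V,E)$, take a variable $X_v$
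for each vertex and three variables $X_{e,1},X_{e,2},X_{e,3}$ for each edge, all with
probability $1/2$. The tests are $X_v\ge1$ for each vertex, and $X_u-X_v+X_{e,k}\ge1$
for each edge $e=uv$ and $k\in\{1,2,3\}$. The vertex tests reveal a cut. The tests of
an edge in this cut are determined by the cut, while the tests of any other edge $e$
reveal $X_{e,1},X_{e,2},X_{e,3}$. Hence, a possible pattern whose cut has $\kappa$
edges has the probability $2^{-|V|-3(|E|-\kappa)}$. An estimate of the largest
probability within a factor of $2$ determines the largest $\kappa$. It remains to take
the first election of Lemma~\ref{lem:simulate}.
\end{proof}

\subsection{Condorcet and Maximin}
We use the construction of McGarvey~\cite{McG53}. Two certain voters, one who ranks
$x\succ y$ above the other candidates and one who ranks $x\succ y$ below the other
candidates taken in the reverse order, add $2$ to $\mg(x,y)$ and affect no other pair.

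\begin{theorem}\label{thm:condorcet}
Under Condorcet, forecasting the winners is \np-hard for $t=1$.
\end{theorem}
\begin{proof}
It is \np-hard to decide whether a given candidate $c$ is a Condorcet winner with a
positive probability, in elections with at least four candidates~\cite{IK21}. Take such
an instance with $n$ voters. Arrange the other candidates in a cycle, and add $2n+2$ to
the margin of each of them over her successor. None of them can now win, and $w(c)$ is
unchanged. By (F1), a forecast with $t=1$ returns $w(c)$.
\end{proof}

\begin{theorem}\label{thm:maximin}
Under Maximin, it is \np-hard to approximate the probability of losing within a factor
of $2$. Moreover, computing a $(1,1/2)$-forecast is \np-hard for both the winners and
the ranking. All of this holds even if every $p_i$ is $1/2$ or $1$.
\end{theorem}
\begin{proof}
Counting the vertex covers of a graph, or equivalently its independent sets, is
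\np-hard within a factor of $2$ (cf.~\cite{Sin93}). Indeed, take a graph with $k$
vertices and independence number $\alpha$, and replace each vertex by $k+3$ nonadjacent
twins. The number of independent sets is then between $2^{(k+3)\alpha}$ and
$2^{(k+3)\alpha+k}$, so an estimate determines $\alpha$.

Given a graph with $n$ vertices and edges $e_1,\dots,e_\ell$, where $\ell\ge3$, take the
candidates $c,c',e_1,\dots,e_\ell$. Each vertex $v$ is a voter who attends with
probability $1/2$. She ranks first the edges that do not contain $v$, then $c'$, then
the edges that contain $v$, and $c$ last. Let $J$ be the set of attending vertices. Fix
$\gamma\in\{0,2\}$ and let $B=2n+4$. For every $j$, certain voters contribute $Bj$ to
$\mg(e_{j-1},e_j)$, where $e_0=e_\ell$, and they contribute $\gamma$ to $\mg(e_j,c')$.
They contribute $0$ to all other pairs.

All margins of $c$ equal $-|J|$. For $c'$, we have $\mg(c',c)=|J|$ and
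$\mg(c',e_j)=2|e_j\cap J|-|J|-\gamma\le|J|$. Therefore,
\[s(c)=-|J|\,,\qquad s(c')=s(c)+2\min_j|e_j\cap J|-\gamma\,.\]
The margin of $e_j$ over $e_{j-1}$ is within $n$ of $-Bj$, and her other margins are at
least $-n$. So $|s(e_j)+Bj|\le n$. As $s(c)$ and $s(c')$ are at least $-n-2$, the edges
always finish below $c$ and $c'$, in the order $e_1,\dots,e_\ell$.

Let $\pi$ be the probability that $J$ is a vertex cover, that is, the number of vertex
covers divided by $2^n$. Suppose that $\gamma=0$. Then $c'$ is above $c$ if $J$ is a
cover, and they are tied otherwise. So $c$ loses with probability $\pi$. Moreover, there
are two possible rankings, one of them has the probability $\pi$, and $\tau_1\le\pi$.
Now suppose that $\gamma=2$. Then $c'$ wins exactly when $J$ is a cover, and the only
other possible winner is $c$. So $w(c')=\pi$ and again $\tau_1\le\pi$. In both cases, a
$(1,1/2)$-forecast gives $\pi$ within a factor of $2$.
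\end{proof}

\section{Forecasting Algorithms}\label{sec:alg}
We now turn to the upper bounds of Table~\ref{tab:results}, starting with the main
result.

\begin{theorem}\label{thm:rankings}
A $(t,\epsilon)$-forecast of the pattern of any given tests is computable in randomized
time $N^{O(\log t)}\poly(1/\epsilon)$. In particular, this holds for the majority
graph, and for the ranking under every positional scoring rule with polynomial scores.
\end{theorem}

\begin{theorem}\label{thm:winners}
Under every positional scoring rule with polynomial scores, a $(t,\epsilon)$-forecast
of the winners is computable in randomized time $N^{O(t)}\poly(1/\epsilon)$.
\end{theorem}

Both theorems follow from one algorithm, which needs two kinds of test polynomials for
each list $R$.
\begin{itemize}
\item A \emph{guard} $G$ satisfies $G(U)\ge1$ for $U\in\Miss(R)$, and $G(U)=0$ for all
other turnouts.
\item A \emph{selector} $D_o$ for $o\in R$ satisfies $D_o(U)=\chi_o(U)$ for all
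$U\notin\Miss(R)$. Its values on $\Miss(R)$ are arbitrary.
\end{itemize}
For $o\notin R$ we set $D_o=0$, which also agrees with $\chi_o$ outside $\Miss(R)$. We
first assume that such polynomials are available, and construct them afterwards.

\subsection{Forecasting from Guards and Selectors}
Algorithm~\ref{alg:forecast} has two phases. The first grows a list by repeatedly
sampling a turnout that the list misses. The second computes the expectation of each
selector exactly, and estimates the correction that is due to $\Miss(R)$. Below,
$\Omega$ is an upper bound on the number of outcomes: $2^q$ for patterns and $m$ for
winners.

\begin{algorithm}[t]
\caption{Computing a $(t,\epsilon)$-forecast.}\label{alg:forecast}
\DontPrintSemicolon
$R:=\emptyset$\;
\For{$20t$ rounds}{
  Construct a guard $G$ for $R$, and leave the loop if $\E[G]=0$\;
  Draw $U$ from $\nu_G$ and accept it with probability $1/G(U)$; repeat until one is accepted\;
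  Add to $R$ one outcome outside $R$ that occurs in $U$\;
}
Construct a guard $G$ and selectors $D_o$ for $R$\;
\lIf{$\E[G]=0$}{\Return $\hat w(o):=\E[D_o]$}
Draw $U_1,\dots,U_K$ independently from $\nu_G$, where $K\ge32L^4\epsilon^{-2}\ln(20\Omega)$\;
\Return $\displaystyle\hat w(o):=\E[D_o]+\frac{\E[G]}{K}\sum_{i=1}^K\frac{\chi_o(U_i)-D_o(U_i)}{G(U_i)}$\;
\end{algorithm}

\begin{lemma}\label{lem:generic}
Suppose that for every list of at most $20t$ outcomes, we can construct in time
$\poly(L,N,t)$ a guard of size at most $L$ and selectors of total size at most $L$, all
of degree at most $k$, where $k\ge1$. Then a $(t,\epsilon)$-forecast is computable in
randomized time $N^{O(k)}\poly(L,t,1/\epsilon)$.
\end{lemma}
\begin{proof}
Consider a round of the loop. The distribution $\nu_G$ is supported on $\Miss(R)$, and a
turnout $U\in\Miss(R)$ is drawn and accepted with the probability $\Pr[I=U]/\E[G]$.
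Hence, the accepted turnout is distributed as $I$ conditioned on $\Miss(R)$. Every draw
is accepted with probability at least $1/L$.

We claim that with probability at least $9/10$, the final list satisfies
\begin{equation}\label{eq:miss}
\Pr[\Miss(R)]\le2\tau_t\,.
\end{equation}
Let $H$ be a list of at most $t$ outcomes that attains $\tau_t$. By the union bound,
$\Pr[\Miss(H)]\le\tau_t$. Call a round \emph{open} if \eqref{eq:miss} fails at its
start. In an open round, whatever happened before, the accepted turnout lies in
$\Miss(H)$ with probability at most $\tau_t/\Pr[\Miss(R)]\le1/2$. If it does not, then
every outcome that occurs in it belongs to $H$, so a new member of $H$ joins $R$. This
can happen at most $t$ times, and therefore the expected number of open rounds is at
most $2t$. The event $\Miss(R)$ only shrinks as $R$ grows. So if \eqref{eq:miss} fails
at the end, then all $20t$ rounds took place and were open. By Markov's inequality, this
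has probability at most $1/10$.

Fix a final list that satisfies \eqref{eq:miss}. If $\E[G]=0$, then $\Miss(R)$ has
probability zero and $\E[D_o]=w(o)$ for all $o$. Otherwise, we have
$\E[G]\le L\Pr[\Miss(R)]\le2L\tau_t$. Fix an outcome $o$ and let $Y=(\chi_o-D_o)/G$ on
$\Miss(R)$. Then $|Y|\le L+1\le2L$. Since $\chi_o-D_o$ vanishes outside $\Miss(R)$,
\[\E_{\nu_G}[Y]=\frac{w(o)-\E[D_o]}{\E[G]}\,.\]
Thus, $\hat w(o)-w(o)$ is $\E[G]$ times the deviation of the average of the $Y(U_i)$ from
its mean. By Hoeffding's inequality, this deviation exceeds $\epsilon/(2L)$ with
probability at most
\[2\exp\Big(-\frac{K\epsilon^2}{32L^4}\Big)\le\frac1{10\,\Omega}\,.\]
So with probability at least $9/10$, we have
$|\hat w(o)-w(o)|\le2L\tau_t\cdot\epsilon/(2L)=\epsilon\tau_t$ for all $o$ at once.

The value $\hat w(o)$ is zero unless $o$ belongs to $R$ or occurs in some $U_i$, so the
output can be written explicitly. By Lemma~\ref{lem:dp} and $\ln\Omega\le\poly(N)$, the
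expected running time is within the claimed bound. Aborting at ten times this bound adds
at most $1/10$ to the probability of failure, for a total of $3/10$.
\end{proof}

\subsection{Winners}
For winners, the guard counts the outsiders who do at least as well as the whole list.

\begin{proof}[Proof of Theorem~\ref{thm:winners}]
For a list $R\subseteq C$ and $c\in C$, let $B_c$ be the product of the tests
$s(c)\ge s(c')$ over all $c'\in R$. Define $G=\sum_{c\notin R}B_c$, and $D_c=B_c$ for
$c\in R$. If a candidate $c\notin R$ wins, then $B_c=1$ and so $G\ge1$. Otherwise, the
maximal score is attained in $R$, so $B_c=\chi_c$ for every $c\in C$, and in particular
$G=0$. Apply Lemma~\ref{lem:generic} with $L=m$ and $k=20t$.
\end{proof}

By (F3), for every fixed $t$ we obtain an FPRAS for the winning probabilities of the
$t+1$ likeliest winners.

\subsection{Rankings and Majority Graphs}
For patterns, a guard with positive coefficients may need a degree of $|R|$. For
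example, let $R$ consist of the $q$ patterns with exactly one zero. A product of tests
among $h_1,\dots,h_q$ that vanishes on $R$ must contain all $q$ of them. Cancellations
avoid this: the polynomial $(1-\sum_j(1-h_j))^2$ is a guard of degree two. The next
lemma shows that a logarithmic degree suffices for every list. It concerns formal
polynomials in the \emph{literals} $y_j$ and $1-y_j$, with size and degree defined as
for test polynomials.

\begin{lemma}\label{lem:halving}
Let $R\subseteq\{0,1\}^q$ with $|R|<2^\ell$, and let $\beta=2q+1$. In time
$\beta^{O(\ell+1)}$, we can construct polynomials $G$ and $(D_o)_{o\in R}$ such that:
\begin{enumerate}
\item $G(y)=0$ for $y\in R$, and $G(y)\ge1$ for $y\in\{0,1\}^q\setminus R$;
\item $D_o(o)=1$, and $D_o(y)=0$ for $y\in R\setminus\{o\}$;
\item the $D_o$ have degree at most $\ell$ and total size at most $\beta^\ell$, and $G$
has degree at most $2\ell$ and size at most $\beta^{2\ell}$.
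\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$. If $R$ is empty, take $G=1$. Otherwise, $\ell\ge1$. Let
$z\in\{0,1\}^q$ be the coordinatewise majority of $R$, with ties broken arbitrarily. Let
$\lambda_j$ be the literal that indicates $y_j\ne z_j$, and let
$R_j=\{o\in R:o_j\ne z_j\}$. Then $|R_j|\le|R|/2<2^{\ell-1}$, so the induction hypothesis
gives polynomials $G^j$ and $D^j_o$ for $R_j$.

For $o\in R\setminus\{z\}$, let $j$ be the first coordinate where $o$ differs from $z$,
and define
\[D_o=\lambda_j\cdot D^j_o\,.\]
This polynomial agrees with $D^j_o$ on $R_j$ and vanishes on $R\setminus R_j$, so it
satisfies the second property. It also vanishes at $z$. Consequently, the polynomial
\[P=1-\sum_{o\in R\setminus\{z\}}D_o\]
equals $1$ at $z$ and $0$ on $R\setminus\{z\}$. If $z\in R$, define $D_z=P$. The guard is
\[G=\begin{cases}
\sum_{j=1}^q\lambda_jG^j & \text{if } z\in R\,,\\[2pt]
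P^2+\sum_{j=1}^q\lambda_jG^j & \text{if } z\notin R\,.
\end{cases}\]

We check the first property. Each of $P^2$ and $\lambda_jG^j$ is nonnegative on
$\{0,1\}^q$. Let $y\in R$. Whenever $\lambda_j(y)=1$ we have $y\in R_j$, and so
$G^j(y)=0$. Also, $P(y)=0$ if $z\notin R$. Hence $G(y)=0$. Now let $y\notin R$. If $y=z$,
then $P^2$ is a summand and equals $1$. Otherwise $\lambda_j(y)=1$ for some $j$, and
$G^j(y)\ge1$ because $y\notin R_j$. Hence $G(y)\ge1$.

The $D_o$ and $P$ have degree at most $\ell$, and $G$ has degree at most
$\max\{2\ell,\,1+2(\ell-1)\}=2\ell$. Each polynomial $D^j_o$ is used in at most one $D_o$
with $o\ne z$, so these $D_o$ have a total size of at most $q\beta^{\ell-1}$. The size of
$P$ is therefore at most $(q+1)\beta^{\ell-1}$, and the total size of all the $D_o$ is at
most $(2q+1)\beta^{\ell-1}=\beta^\ell$. The size of $G$ is at most
$((q+1)^2+q)\beta^{2\ell-2}\le\beta^{2\ell}$. Finally, the recursion has depth at most
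$\ell$ and $q$ branches at each node, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rankings}]
Let $\ell=\lfloor\log_2(20t)\rfloor+1$. Substituting $h_j$ for $y_j$ in
Lemma~\ref{lem:halving} gives a guard and selectors for every list of at most $20t$
patterns. Apply Lemma~\ref{lem:generic} with $k=2\ell$ and
$L=(2q+1)^{2\ell}=N^{O(\log t)}$.
\end{proof}

The same algorithm also estimates winning probabilities, including those of the
Condorcet rule.

\begin{corollary}\label{cor:events}
Under Condorcet, all winning probabilities can be estimated up to an error of
$\epsilon\tau_t$ in randomized time $N^{O(\log t)}\poly(1/\epsilon)$, where $\tau_t$ is
the tail of the majority graph. The same holds under every positional scoring rule with
polynomial scores, where $\tau_t$ is the tail of the ranking.
\end{corollary}
\begin{proof}
For a candidate $c$, return the sum of $\hat w(o)$ over the patterns $o$ in which $c$
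wins. The corresponding sum of the $\chi_o$ is an indicator, and the corresponding sum of
the $D_o$ has size at most $L$. So the analysis of Lemma~\ref{lem:generic} applies to
these $m$ sums as it does to single outcomes, with $\Omega+m$ in place of $\Omega$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For positional scoring rules with polynomial scores, the tractability of losing extends
from one candidate to a list of $t$ outcomes, at a cost that depends on what an outcome
records. The exponent is $O(t)$ for winners and $O(\log t)$ for rankings. Under Borda,
improving either would improve the exponent of multidimensional subset sum. The majority
graph behaves like the ranking. Under Condorcet and Maximin, on the other hand,
forecasting the winners is hard already for a list of length one.

Two questions remain. First, our lower bound for rankings uses the many distinct scores
of Borda. Is a growing exponent also necessary for the ranking under $k$-approval, or for
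the majority graph? Second, the exponent of Theorem~\ref{thm:exact} is the VC dimension,
which can be much smaller than $\log t$. Is there a corresponding forecast that runs in
time $N^{O(d+1)}\poly(1/\epsilon)$, and whose error is relative to the least probability
of missing a set of patterns of VC dimension $d$?

\end{document}
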